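\documentclass[pra,onecolumn]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\hE}{\widehat{E}_{N}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\allowdisplaybreaks
\begin{document}

\title{Regularized $\alpha$-logarithmic negativity: additivity, catalytic monotonicity, and tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Wilde proved that the $\alpha$-logarithmic negativities are entanglement monotones under operations that completely preserve positivity of the partial transpose, and they asked whether these measures are additive. We show that additivity fails for every $\alpha>1$: there are states with arbitrarily large $\alpha$-logarithmic negativity for which a second copy adds at most four bits. Monotonicity also fails for every $\alpha>1$ once a catalyst is allowed. We then remove both defects. For all finite-dimensional states and all $\alpha\in[1,\infty]$, we give a single-copy formula for the regularized measure, which semi-definite programs of polynomial size approximate. The regularized measure is additive, and its exponential is non-increasing on average, even with a catalyst that is returned exactly and uncorrelated. The resulting lower bound on the entanglement needed to convert one state exactly into another is attained on an explicit class of pairs of states, and each $\alpha\in(1,\infty)$ is the unique optimal order for some pair. Finally, we extend additivity and the single-copy formula to point-to-point channels.
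\end{abstract}

\maketitle

\section{Introduction}

Entanglement measures are the main tool for showing that a transformation of bipartite states is impossible. The basic requirement on a measure is monotonicity under the free operations, which here are those that completely preserve positivity of the partial transpose (C-PPT-P operations) \cite{Rains}. To constrain transformations that involve many copies or a catalyst, a measure should also be additive. One would further like to know that the constraint it imposes can be attained.

The logarithmic negativity $E_N(\rho)=\log\Vert\rho^\Gamma\Vert_1$, where $\Gamma$ is the partial transpose, is an additive monotone \cite{VW,Plenio}. Wang and Wilde \cite{WW} placed it in a family $E_N^\alpha$, $\alpha\in[1,\infty]$, which increases from $E_N$ to the $\kappa$-entanglement of \cite{WW20}. Their main theorem states that
\begin{equation}
E_N^\alpha(\rho)\geq\sum_x p(x)E_N^\alpha(\rho^x) \label{eq:WW}
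\end{equation}
whenever a C-PPT-P instrument turns $\rho$ into $\rho^x$ with probability $p(x)$. They also proved subadditivity and left additivity open.

The endpoint $\alpha=\infty$ is now well understood. Lami, Mele, and Regula \cite{LMR} found a state that violates additivity of the $\kappa$-entanglement by about $0.03$ bits. They introduced the quantities
\begin{equation}
\chi_p(\rho)=\min\{\Tr S_p:\ \pm S_{j-1}^\Gamma\leq S_j\text{ for }0\leq j\leq p,\ S_{-1}=\rho\},
\end{equation}
whose logarithms are additive monotones, and proved that $\log\chi_p(\rho)$ converges to the exact PPT entanglement cost of $\rho$. No fixed level of this hierarchy suffices for all states \cite{Brinster}, but a level depending on the dimension does \cite{MSL}. For $1<\alpha<\infty$, we know of no earlier result on additivity, on the regularization, or on operational meaning.

\textit{Here we settle the additivity question for every $\alpha$, establish a stronger form of \eqref{eq:WW} for the regularized measure, and show that it is tight at every intermediate order.} All systems are finite-dimensional. The results are as follows.

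\begin{enumerate}
\item We define a single-copy quantity $\hE^\alpha$ and prove that it is the regularization of $E_N^\alpha$. In fact, for any states $\rho_1,\ldots,\rho_n$ of dimension at most $D$,
\begin{equation}
0\leq E_N^\alpha(\rho_1\otimes\cdots\otimes\rho_n)-\sum_{k}\hE^\alpha(\rho_k)\leq\log(80n^3D^2). \label{eq:intro}
\end{equation}

\item $\hE^\alpha$ is additive, and $2^{\hE^\alpha(\rho)}\geq\sum_xp(x)2^{\hE^\alpha(\rho^x)}$. This holds even if the instrument uses a catalyst, provided that the catalyst is returned exactly and uncorrelated.

\item Regularization is needed for every $\alpha>1$. There are states with $E_N^\alpha(\rho)$ arbitrarily large and $E_N^\alpha(\rho^{\otimes2})\leq E_N^\alpha(\rho)+4$. Also, a catalytic C-PPT-P channel can increase $E_N^\alpha$.

\item Converting $\rho$ exactly into $\omega$ requires at least $\sup_\alpha[\hE^\alpha(\omega)-\hE^\alpha(\rho)]$ Bell pairs per copy. Equality holds on an explicit class of pairs. For each $\alpha\in(1,\infty)$ there is a pair whose cost is given by that order and no other, while no $\chi_p$ detects that the cost is positive.

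\item For a point-to-point channel, the optimized $\hE^\alpha$ is additive and equals the regularization of the channel measure of \cite{WW}. It bounds the increase of $\hE^\alpha$ in one use of the channel.
\end{enumerate}

The closest earlier work, besides \cite{LMR}, concerns the PPT relative entropy. Ao, Philip, and Streltsov \cite{APS} proved that its regularization is additive. They replace the PPT states by a larger set that is closed under tensor products together with its polar, building on \cite{FFF,BRT}. We use the same principle for norms. Brinster \textit{et al.}\ \cite{Brinster} obtained single-copy upper bounds on regularized PPT R\'enyi divergences, and Lemma~\ref{lem:dom} uses their idea of summing tensor products along a chain of operators. Complex interpolation entered the study of sandwiched R\'enyi divergences through Beigi \cite{Beigi}, on whose work \cite{WW} relies. There the reference state is fixed. We interpolate after optimizing over the reference. Other borrowed ideas are credited where they are used.

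Section~\ref{sec:def} defines $\hE^\alpha$, and Section~\ref{sec:norms} develops the norms behind it. Section~\ref{sec:reg} proves \eqref{eq:intro}. Section~\ref{sec:props} treats monotonicity, computation, and the counterexamples. Section~\ref{sec:tight} proves tightness, Section~\ref{sec:chan} treats channels, and Section~\ref{sec:concl} lists open questions.

\section{Additive $\alpha$-logarithmic negativity}
\label{sec:def}

Logarithms are in base two, $D$ is the total dimension of a bipartite system, and
\begin{equation}
\theta\equiv1-1/\alpha\in[0,1].
\end{equation}
An operator $S$ is PPT if $S\geq0$ and $S^\Gamma\geq0$. An instrument $\{\mathcal N^x\}_x$ is C-PPT-P if $\{\Gamma\circ\mathcal N^x\circ\Gamma\}_x$ is also an instrument; the latter is then C-PPT-P too. We write $\Phi_d=\frac1d\sum_{i,j}\kb{ii}{jj}$ and $\bP_d=\frac1d\sum_i\kb{ii}{ii}$, and omit the subscript when $d=2$.

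For any operator $X$ and any $\sigma>0$, set
\begin{equation}
\mu_\alpha(X\Vert\sigma)\equiv\Vert\sigma^{-\theta/2}X\sigma^{-\theta/2}\Vert_\alpha,\qquad
\mu_\alpha(X)\equiv\inf_\sigma\mu_\alpha(X\Vert\sigma),
\end{equation}
where the infimum is over positive definite PPT states. The measure of \cite{WW} is $E_N^\alpha(\rho)=\log\mu_\alpha(\rho^\Gamma)$. For Hermitian $X$, admitting singular $\sigma$ whose support contains that of $X$ does not change the infimum. Moreover, $\mu_\alpha(X\Vert\sigma)$ does not increase when a positive trace-non-increasing map acts on both arguments \cite[Lemmas 1 and 2]{WW}.

We need to extend $\chi_p$ to non-Hermitian operators. Write
\begin{equation}
X\prec(S,T)\quad\text{if}\quad\begin{pmatrix}S&X\\X^\dag&T\end{pmatrix}\geq0 .
\end{equation}
Equivalently, $S,T\geq0$ and $X=S^{1/2}GT^{1/2}$ with $\Vert G\Vert_\infty\leq1$. The relation is preserved by sums, tensor products, and completely positive maps. It is also preserved by enlarging $S$ or $T$, by multiplying $X$ by a scalar of modulus at most one, and by replacing $(S,T)$ with $(uS,T/u)$ for $u>0$. We have $\Vert X\Vert_1=\min\frac12\Tr[S+T]$ over $X\prec(S,T)$, and $\mu_\infty(X\Vert\sigma)\leq c$ if and only if $X\prec(c\sigma,c\sigma)$. Define norms recursively by
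\begin{equation}
\xi_0(X)\equiv\Vert X\Vert_1,\qquad
\xi_{p+1}(X)\equiv\min_{X\prec(S,T)}\tfrac12\left[\xi_p(S^\Gamma)+\xi_p(T^\Gamma)\right]. \label{eq:xi}
\end{equation}
By rescaling, the two terms are equal at a minimizer. For Hermitian $X$, the relation $X\prec(S,S)$ means $\pm X\leq S$, and $X\prec(S,T)$ implies $\pm X\leq(S+T)/2$. Hence
\begin{equation}
\xi_{p+1}(X)=\min\{\xi_p(S^\Gamma):\pm X\leq S\}\qquad(X=X^\dag), \label{eq:herm}
\end{equation}
and so $\xi_p(\rho^\Gamma)=\chi_p(\rho)$. Lemma~\ref{lem:basic} shows that $\xi_\infty\equiv\lim_p\xi_p$ is a norm.

Next we recall complex interpolation. Call a bounded measurable operator-valued function $F$ on the circle $\mathbb R/\mathbb Z$ \textit{analytic} if its negative Fourier coefficients vanish. Tensor products of analytic functions are analytic, and their means multiply. Given norms $a$ and $b$, let $\lambda_t=b$ on the arc $|t|\leq\theta/2$ and $\lambda_t=a$ elsewhere. Set
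\begin{equation}
[a,b]_\theta(X)\equiv\inf\left\{\int_{-1/2}^{1/2}\lambda_t(F(t))\,dt:\ F(t)=X+\sum_{j=1}^NX_je^{2\pi ijt},\ N\geq1\right\}. \label{eq:interp}
\end{equation}
This equals $a$ for $\theta=0$ and $b$ for $\theta=1$. Otherwise it is Calder\'on's interpolation norm, transferred conformally from the strip to the disc; polynomials suffice by Fej\'er's theorem. Dual norms, marked by a star, refer to the pairing $\Tr[WX]$. We use four standard facts. See \cite{Calderon,BL,CCRSW} for the first three and \cite{Kosaki,Beigi} for the last.
\begin{enumerate}
\item[(I1)] If $F$ is analytic with mean $X$, then $\log[a,b]_\theta(X)\leq\int\log\lambda_t(F(t))\,dt$.
\item[(I2)] Every $X$ is the mean of an analytic $F$ with $\lambda_t(F(t))\leq[a,b]_\theta(X)$ for almost all $t$.
\item[(I3)] $[a,b]_\theta^*=[a^*,b^*]_\theta$.
\item[(I4)] For $\sigma>0$, $\ [\,\Vert\cdot\Vert_1,\mu_\infty(\cdot\Vert\sigma)\,]_\theta=\mu_\alpha(\cdot\Vert\sigma)$.
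\end{enumerate}

\begin{definition}
For $\alpha\in[1,\infty]$ and a bipartite state $\rho$, let
\begin{equation}
\hmu_\alpha\equiv[\xi_0,\xi_\infty]_\theta,\qquad \hE^\alpha(\rho)\equiv\log\hmu_\alpha(\rho^\Gamma).
\end{equation}
\end{definition}

Every operator in this definition acts on one copy of the system.

\section{Properties of the norms $\xi_p$ and $\hmu_\alpha$}
\label{sec:norms}

From now on, $\nu$ denotes any one of the norms $\xi_p$, $0\leq p\leq\infty$, or $\hmu_\alpha$, $1\leq\alpha\leq\infty$.

\begin{lemma}
\label{lem:basic}
We have $\xi_0\leq\xi_1\leq\cdots\leq\xi_\infty\leq D\xi_0$, $\ \xi_0\leq\hmu_\alpha\leq\mu_\alpha$, and $\nu(X^\dag)=\nu(X)$. If $\Omega$ is PPT, then $\nu(\Omega)=\Tr\Omega$, and $X\prec(\Omega,\Omega)$ implies $\nu(X)\leq\Tr\Omega$.
\end{lemma}

\begin{proof}
Since $\Tr S\leq\Vert S^\Gamma\Vert_1$, we have $\xi_0\leq\xi_1$, and $\xi_p\leq\xi_{p+1}$ follows by induction. If $\Omega$ is PPT, then so is $\Omega^\Gamma$, and $\xi_{p+1}(\Omega)\leq\xi_p(\Omega^\Gamma)$. Thus $\xi_p(\Omega)=\Tr\Omega$ by induction, and $X\prec(\Omega,\Omega)$ gives $\xi_p(X)\leq\Tr\Omega$ for all $p$. In particular, $\xi_\infty\leq\mu_\infty(\cdot\Vert\sigma)$ for every positive definite PPT state $\sigma$. The choice $\sigma=I/D$ gives $\xi_\infty\leq D\xi_0$, and (I4) gives $\hmu_\alpha\leq\mu_\alpha$. Directly from \eqref{eq:interp}, $\xi_0\leq\hmu_\alpha\leq\xi_\infty$. For invariance under adjoints, exchange $S$ and $T$ in \eqref{eq:xi} and replace $F(t)$ by $F(-t)^\dag$ in \eqref{eq:interp}.
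\end{proof}

\begin{lemma}
\label{lem:mult}
For all bipartite operators $X$ and $Y$, $\ \nu(X\otimes Y)=\nu(X)\nu(Y)$.
\end{lemma}

\begin{proof}
It suffices to show that $\nu$ and $\nu^*$ are both submultiplicative. The reverse inequality for $\nu$ then follows by pairing $X\otimes Y$ with a product of norming functionals.

We first show that the duals obey the same recursion:
\begin{equation}
\xi_{p+1}^*(W)=\min_{W\prec(U,V)}\tfrac12\left[\xi_p^*(U^\Gamma)+\xi_p^*(V^\Gamma)\right]. \label{eq:dual}
\end{equation}
Put $m(S)=\xi_p(S^\Gamma)$, so that $m^*(U)=\xi_p^*(U^\Gamma)$. If $X\prec(S,T)$ and $W\prec(U,V)$, the Cauchy--Schwarz inequality gives
\[
|\Tr[WX]|^2\leq\Tr[VS]\Tr[UT]\leq m^*(U)m^*(V)m(S)m(T).
\]
This proves ``$\leq$'' in \eqref{eq:dual}. Conversely, let $\xi_{p+1}^*(W)\leq1$. The convex cone $\{(S,T,2\operatorname{Re}\Tr[WX]):X\prec(S,T)\}$ is disjoint from the open convex cone $\{(S,T,r):S,T\text{ Hermitian},\ r>m(S)+m(T)\}$. Separating them gives Hermitian $U,V$ such that
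\[
2\operatorname{Re}\Tr[WX]\leq\Tr[VS]+\Tr[UT]\leq m(S)+m(T).
\]
The first inequality holds whenever $X\prec(S,T)$, which gives $W\prec(U,V)$ by self-duality of the positive cone. The second holds for all Hermitian $S,T$. Since $m$ is invariant under adjoints, it gives $m^*(U),m^*(V)\leq1$. This proves \eqref{eq:dual}.

The trace norm and the operator norm are multiplicative. Tensoring minimizers in \eqref{eq:xi} and \eqref{eq:dual} shows by induction that $\xi_p$ and $\xi_p^*$ are submultiplicative. By Dini's theorem, $\xi_p\to\xi_\infty$ uniformly on bounded sets, so the duals converge too, and the claim holds for $p=\infty$. For $\hmu_\alpha$, tensor the functions given by (I2) and apply (I1). By (I3), the same argument applies to $\hmu_\alpha^*$.
\end{proof}

\begin{lemma}
\label{lem:dp}
The inequality $\sum_x\nu(\mathcal K^x(X))\leq\nu(X)$ holds for all $X$ in each of these cases:
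(a) $\{\mathcal K^x\}_x$ is a C-PPT-P instrument;
(b) $\mathcal K^x(X)=L_xXR_x^\dag$, where $L_x$ and $R_x$ are products of local operators and $\sum_xL_x^\dag L_x=\sum_xR_x^\dag R_x=I$.
\end{lemma}

\begin{proof}
In both cases there are C-PPT-P instruments $\{\mathcal L^x\}$ and $\{\mathcal R^x\}$ such that $X\prec(S,T)$ implies $\mathcal K^x(X)\prec(\mathcal L^x(S),\mathcal R^x(T))$. The claim for $\xi_0$ follows from the variational formula for the trace norm. If it holds for $\xi_p$, then
\[
\sum_x\xi_{p+1}(\mathcal K^x(X))\leq\tfrac12\sum_x\left[\xi_p(\mathcal L^x(S)^\Gamma)+\xi_p(\mathcal R^x(T)^\Gamma)\right]\leq\tfrac12\left[\xi_p(S^\Gamma)+\xi_p(T^\Gamma)\right],
\]
by case (a) for $\{\Gamma\circ\mathcal L^x\circ\Gamma\}$ and $\{\Gamma\circ\mathcal R^x\circ\Gamma\}$. So the claim holds for all $p\leq\infty$. Finally, if $F$ is feasible for $X$ in \eqref{eq:interp}, then $\mathcal K^x\circ F$ is feasible for $\mathcal K^x(X)$, and $\sum_x\lambda_t(\mathcal K^x(F(t)))\leq\lambda_t(F(t))$. Integrate and take the infimum over $F$.
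\end{proof}

\begin{lemma}
\label{lem:dom}
(a) For $p\geq1$, $\ \xi_\infty\leq(1+\frac D{2p})\,\xi_{p+1}$.
(b) Let $Y_1,\ldots,Y_n$ act on bipartite systems of dimension at most $D$, with $\xi_\infty(Y_k)\leq1$. Then $Y_1\otimes\cdots\otimes Y_n\prec(\Omega,\Omega)$ for a PPT operator $\Omega$ with $\Tr\Omega\leq14nD$.
\end{lemma}

\begin{proof}
Let $\xi_{p+1}(Y)\leq1$. By \eqref{eq:xi} and \eqref{eq:herm}, there are positive semi-definite $S_0,\ldots,S_p$ and $T_0,\ldots,T_p$ with
\begin{equation}
Y\prec(S_0,T_0),\qquad\pm S_j^\Gamma\leq S_{j+1},\qquad\pm T_j^\Gamma\leq T_{j+1}\qquad(0\leq j<p) \label{eq:chain}
\end{equation}
and $\Tr S_p,\Tr T_p\leq1$. The traces increase along each chain, so $\Tr[S_{j+1}-S_j^\Gamma]\leq1/p$ for some $j$. For this $j$,
\[
2S_j^\Gamma=(S_{j+1}+S_j^\Gamma)-(S_{j+1}-S_j^\Gamma)\geq-I/p .
\]
Hence $S'=S_j+I/(2p)$ is PPT. Replace $S_j,S_{j+1},\ldots$ by $S',S'^\Gamma,S',\ldots$, and treat the other chain likewise. Then \eqref{eq:chain} still holds, $S_p$ and $T_p$ are PPT, and all traces are at most $1+D/(2p)$. For every $q$ we get $\xi_{q+p+1}(Y)\leq\frac12[\xi_q(S_p^\Gamma)+\xi_q(T_p^\Gamma)]\leq1+D/(2p)$, which proves (a).

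For (b), take $p=nD$ and tensor the modified chains of $Y_1,\ldots,Y_n$. This gives chains satisfying \eqref{eq:chain} for $Y=\bigotimes_kY_k$, with PPT last terms and with traces at most $(1+\frac1{2n})^n\leq\sqrt e$. The operator
\[
\Omega_S=\sum_{j=0}^p(S_j+S_j^\Gamma)=S_0+\sum_{j<p}(S_{j+1}+S_j^\Gamma)+S_p^\Gamma
\]
is invariant under $\Gamma$ and satisfies $\Omega_S\geq S_0$. Define $\Omega_T$ in the same way. Then $\Omega=\Omega_S+\Omega_T$ is PPT, $Y\prec(\Omega,\Omega)$, and $\Tr\Omega\leq4\sqrt e\,(p+1)\leq14nD$.
\end{proof}

\begin{lemma}
\label{lem:poly}
Let $a\leq b\leq Da$ and $N\geq1$. Every $X$ is the mean of an analytic polynomial $F$ of degree at most $N$ with $\int\lambda_t(F(t))\,dt\leq(1+D/N)\,[a,b]_\theta(X)$.
\end{lemma}

\begin{proof}
The Fej\'er--Korovkin kernel \cite{Korovkin} is a trigonometric polynomial $k\geq0$ of degree $N$ with $\int k=1$ and $\int k(s)\cos(2\pi s)\,ds=\cos\frac\pi{N+2}$. Since $|s|\leq\frac12|\sin\pi s|$ for $|s|\leq\frac12$, the Cauchy--Schwarz inequality gives $\int|s|k(s)\,ds\leq\frac12\sin\frac\pi{2(N+2)}\leq1/N$.

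Let $c=[a,b]_\theta(X)$, take $G$ from (I2), and let $F=k*G$. Almost everywhere, $\lambda_t(G(t-s))\leq c$ unless $t$ lies in the arc and $t-s$ does not. For fixed $s$, this exception occurs on a set of measure at most $|s|$, where the bound $Dc$ holds. Therefore $\int\lambda_t(F(t))\,dt\leq c\int k(s)(1+D|s|)\,ds\leq c(1+D/N)$.
\end{proof}

\section{Regularization of the $\alpha$-logarithmic negativity}
\label{sec:reg}

The norm $\hmu_\alpha$ allows different reference operators at each point of the circle, and these need not be PPT. On a tensor product, one PPT state can replace all of them at polynomial cost.

\begin{theorem}[Single-copy formula]
\label{thm:reg}
Let $\alpha\in[1,\infty]$, and let $X_1,\ldots,X_n$ be operators on bipartite systems of dimension at most $D$. Then
\begin{equation}
\prod_k\hmu_\alpha(X_k)\leq\mu_\alpha(X_1\otimes\cdots\otimes X_n)\leq80n^3D^2\prod_k\hmu_\alpha(X_k).
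\end{equation}
In particular, \eqref{eq:intro} holds, and $\hE^\alpha(\rho)=\lim_n\frac1nE_N^\alpha(\rho^{\otimes n})$ for every state $\rho$.
\end{theorem}

\begin{proof}
The first inequality follows from Lemmas~\ref{lem:basic} and \ref{lem:mult}. For the second, assume that every $X_k\neq0$. Lemma~\ref{lem:poly} with $N=nD$ and Jensen's inequality give polynomials $F_k$ with means $X_k$ and
\begin{equation}
\int\log\lambda_t(F_k(t))\,dt\leq\log\hmu_\alpha(X_k)+\log(1+1/n), \label{eq:Fk}
\end{equation}
where $\lambda_t$ refers to the pair $(\xi_0,\xi_\infty)$. The polynomial $F=\bigotimes_kF_k$ has degree at most $n^2D$, so its values span a space of dimension $m\leq2n^2D$.

Let $\mathcal C$ be the closure of $\{F(t)/\xi_\infty(F(t)):F(t)\neq0\}$. This compact set spans the same space. By Lemma~\ref{lem:mult}, its elements are tensor products of operators of unit $\xi_\infty$ norm. As in the proof of Auerbach's lemma, choose $B_1,\ldots,B_m\in\mathcal C$ whose determinant, in a fixed basis of the span, has maximal modulus. By Cramer's rule, every element of $\mathcal C$ equals $\sum_ic_iB_i$ with $|c_i|\leq1$.

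Lemma~\ref{lem:dom}(b) gives PPT operators $\Omega_i$ with $B_i\prec(\Omega_i,\Omega_i)$. Let $\Omega$ be their sum plus the maximally mixed state. Then $B\prec(\Omega,\Omega)$ for all $B\in\mathcal C$, and $1\leq\Tr\Omega\leq29n^3D^2$. The positive definite PPT state $\sigma=\Omega/\Tr\Omega$ therefore satisfies
\[
\mu_\infty(F(t)\Vert\sigma)\leq\Tr[\Omega]\prod_k\xi_\infty(F_k(t))\qquad\text{for all }t .
\]
By (I4), (I1), and \eqref{eq:Fk},
\[
\log\mu_\alpha\Big(\bigotimes_kX_k\Big\Vert\sigma\Big)\leq\theta\log\Tr\Omega+\sum_k\int\log\lambda_t(F_k(t))\,dt\leq\log(29e\,n^3D^2)+\sum_k\log\hmu_\alpha(X_k).
\]
Since $29e<80$, the proof is complete.
\end{proof}

\section{Properties of the two measures}
\label{sec:props}

\subsection{Additivity and monotonicity under catalytic instruments}

\begin{theorem}[Additive entanglement monotone]
\label{thm:mono}
Let $\alpha\in[1,\infty]$, and let $\rho$ and $\tau$ be bipartite states. Then $\hE^\alpha(\rho\otimes\tau)=\hE^\alpha(\rho)+\hE^\alpha(\tau)$. If a C-PPT-P instrument satisfies $\mathcal N^x(\rho\otimes\tau)=p(x)\,\rho^x\otimes\tau$ for all $x$, then
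\begin{equation}
\hE^\alpha(\rho)\geq\log\sum_xp(x)\,2^{\hE^\alpha(\rho^x)}\geq\sum_xp(x)\hE^\alpha(\rho^x).
\end{equation}
Moreover, $\hE^\alpha$ is the largest additive function that is bounded above by $E_N^\alpha$.
\end{theorem}

\begin{proof}
Additivity is Lemma~\ref{lem:mult}. Apply Lemma~\ref{lem:dp}(a) to the instrument $\{\Gamma\circ\mathcal N^x\circ\Gamma\}$ and the operator $\rho^\Gamma\otimes\tau^\Gamma$. Cancelling the factor $\hmu_\alpha(\tau^\Gamma)$ gives the first inequality, and the second is Jensen's. We have $\hE^\alpha\leq E_N^\alpha$ by Lemma~\ref{lem:basic}. Any additive $E\leq E_N^\alpha$ satisfies $E(\rho)\leq\frac1nE_N^\alpha(\rho^{\otimes n})$, so $E\leq\hE^\alpha$ by Theorem~\ref{thm:reg}.
\end{proof}

The other basic properties of $E_N^\alpha$ are retained. Since $E_N\leq\hE^\alpha\leq E_N^\alpha$, the measure $\hE^\alpha$ vanishes exactly on PPT states and equals $\log d$ on $\Phi_d$. It is non-decreasing in $\alpha$, because the arcs in \eqref{eq:interp} are nested. It equals $E_N$ at $\alpha=1$. At $\alpha=\infty$ it equals $\lim_p\log\chi_p$, which is the exact PPT entanglement cost \cite[Theorem 1]{LMR}.

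\subsection{Semi-definite programming}

\begin{proposition}
For $\alpha\in[1,\infty]$, $\varepsilon\in(0,1)$, and a state $\rho$, there is a semi-definite program of size polynomial in $D$ and $1/\varepsilon$ whose value approximates $2^{\hE^\alpha(\rho)}$ with relative error at most $3\varepsilon$.
\end{proposition}

\begin{proof}
Let $N=\lceil D/\varepsilon\rceil$, $L=\lceil11DN^2/\varepsilon\rceil$, $a=\xi_0$, and $b=\xi_{N+1}$. Minimize $\frac1L\sum_{l=1}^Lh(l/L)$, where $h(t)=\lambda_t(F(t))$, over analytic polynomials $F$ of degree at most $N$ with mean $\rho^\Gamma$. By \eqref{eq:xi} and \eqref{eq:herm}, this is a semi-definite program with $O(NL)$ blocks of size at most $2D$.

Each coefficient of $F$ has trace norm at most $\int h$. Hence $b(F(t))\leq D(N+1)\int h$ and $b(F'(t))\leq\pi DN(N+1)\int h$. Counting the two jumps at the ends of the arc, $h$ has total variation at most $11DN^2\int h$. The Riemann sum therefore differs from $\int h$ by at most $\varepsilon\int h$. By Lemma~\ref{lem:poly}, the value of the program lies between $(1-\varepsilon)c$ and $(1+\varepsilon)^2c$, where $c=[a,b]_\theta(\rho^\Gamma)$. By Lemma~\ref{lem:dom}(a), $c\leq\hmu_\alpha(\rho^\Gamma)\leq(1+\varepsilon)c$.
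\end{proof}

\subsection{No additivity for $E_N^\alpha$}

Both counterexamples use the following bound. Let $X$ be Hermitian, let $\Pi_i$ be mutually orthogonal nonzero projections, and let $g_i>0$ satisfy $(\sum_ig_i\Pi_i)^\Gamma\leq I$. Then
\begin{equation}
\mu_\alpha(X)\geq\sum_ig_i^\theta\,|\Tr[\Pi_iX]|. \label{eq:test}
\end{equation}
Indeed, for a PPT state $\sigma>0$, the numbers $q_i=\Tr[\Pi_i\sigma]$ satisfy $\sum_ig_iq_i\leq1$. By H\"older's inequality, the right side of \eqref{eq:test} is at most the $\ell_\alpha$ norm of $(q_i^{-\theta}\Tr[\Pi_iX])_i$. By data processing, this is at most $\mu_\alpha(X\Vert\sigma)$.

\begin{proposition}
For every $d\geq5$ there is a state $\rho$, with one local dimension equal to $d$, such that for all $\alpha\in[1,\infty]$,
\begin{equation}
E_N^\alpha(\rho)\geq\theta\log d-2,\qquad E_N^\alpha(\rho\otimes\rho)\leq E_N^\alpha(\rho)+4 .
\end{equation}
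Consequently, $E_N^\alpha$ is additive if and only if $\alpha=1$.
\end{proposition}

\begin{proof}
Let $\gamma_1,\ldots,\gamma_d$ be anticommuting Hermitian unitaries on $A$, let $B=\mathbb C^d$, and put
\[
K=\sum_{i\neq j}\gamma_i\gamma_j\otimes\kb ij,\qquad\rho=(I+K)/D .
\]
Then $\Tr K=0$ and $K^\Gamma=-K$. The operator $V=\sum_i\gamma_i\otimes|i\rangle$ satisfies $V^\dag V=dI$ and $VV^\dag=I+K$. So $\Pi=(I+K)/d$ is a projection of rank $D/d$, and $\rho$ is a state. The operator $D\rho^\Gamma=I-K$ equals $-(d-2)$ on the range of $\Pi$ and $2$ on its complement. Thus $\Vert\rho^\Gamma\Vert_1\leq3$, $\ |\Tr[\Pi\rho^\Gamma]|=1-2/d$, and $\Pi^\Gamma\leq2I/d$. By \eqref{eq:test},
\[
\mu_\alpha(\rho^\Gamma)\geq\tfrac35\,(d/2)^\theta ,
\]
which gives the first inequality.

For two copies, let $\sigma=D^{-2}\big[I+\frac{K\otimes K}{3(d-1)}\big]$. This operator has unit trace and is invariant under $\Gamma$. On the joint eigenspaces of $K\otimes I$ and $I\otimes K$, the operator $3(d-1)D^2\sigma$ takes the values $(d-1)(d+2)$, $2(d-1)$, and $3d-2$. The corresponding values of $D^2|\rho^\Gamma|^{\otimes2}$ are $(d-2)^2$, $2(d-2)$, and $4$. Hence $\sigma$ is a positive definite PPT state and $\mu_\infty(\rho^\Gamma\otimes\rho^\Gamma\Vert\sigma)\leq3d$. Now (I4) and (I1), with a constant function, give
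\[
\mu_\alpha(\rho^\Gamma\otimes\rho^\Gamma)\leq9^{1-\theta}(3d)^\theta=9\,(d/3)^\theta\leq15\,\mu_\alpha(\rho^\Gamma).
\]
This proves the second inequality. For $\alpha>1$ and large $d$ we have $E_N^\alpha(\rho)>4$, so additivity fails.
\end{proof}

Since $E_N^\alpha(\rho\otimes\rho)\geq E_N^\alpha(\rho)$ for all states, this violation is the largest possible up to an additive constant.

\subsection{No catalytic monotonicity for $E_N^\alpha$}

The remaining examples have the block form familiar from private states \cite{HHHO}. Let $Z=(\Phi-\bP)^\Gamma=\frac12(\kb{01}{10}+\kb{10}{01})$.

\begin{lemma}
\label{lem:gadget}
Let $M$ be a PPT state, and let $Y$ be Hermitian with $\pm Y^\Gamma\leq M$. Then
\begin{equation}
\rho[M,Y]\equiv M\otimes\bP+Y^\Gamma\otimes(\Phi-\bP)
\end{equation}
is a state, and $\nu(\rho[M,Y]^\Gamma)=1+\nu(Y)$.
\end{lemma}

\begin{proof}
Positivity follows from $\pm(\Phi-\bP)\leq\bP$. The partial transpose is $M^\Gamma\otimes\bP+Y\otimes Z$, and $|Z|$ is a PPT state. So the triangle inequality and Lemmas~\ref{lem:basic} and \ref{lem:mult} give ``$\leq$''. For ``$\geq$'', apply Lemma~\ref{lem:dp}(b) with $L_{ij}=I\otimes\langle ij|$ and $R_{ij}=I\otimes\langle ji|$. The four outputs are $M^\Gamma/2$ twice and $Y/2$ twice.
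\end{proof}

\begin{proposition}
For every $\alpha>1$ there are states $\rho$ and $\tau$ such that a C-PPT-P channel maps $\Phi\otimes\tau$ to $\rho\otimes\tau$, although $E_N^\alpha(\rho)>E_N^\alpha(\Phi)=1$.
\end{proposition}

\begin{proof}
Choose $c\in(0,1)$ and $d$ so that $y=c(d-1)/(d+1)$ exceeds $2^{-\theta}$. Let $\mathsf F$ be the swap on $\mathbb C^d\otimes\mathbb C^d$, and put
\[
M=\frac{I+\mathsf F^\Gamma}{d(d+1)},\qquad Y=c\,\frac{I-\mathsf F}{d(d+1)},\qquad\rho=\rho[M,Y].
\]
Since $\mathsf F^\Gamma\geq0$, we have $\pm Y^\Gamma\leq cM$. Also $Y\geq0$ and $\Tr Y=y$.

Let $\Pi_0=I\otimes2\bP$ and $\Pi_\pm=\frac12(I-\mathsf F)\otimes(|Z|\pm Z)$. These are orthogonal projections with $(\Pi_0+2\Pi_++2\Pi_-)^\Gamma\leq I$. Their pairings with $\rho^\Gamma$ are $1$ and $\pm y/2$. By \eqref{eq:test}, $\mu_\alpha(\rho^\Gamma)\geq1+2^\theta y>2$.

On the other hand, \eqref{eq:herm} and Lemma~\ref{lem:basic} give $\xi_\infty(Y)\leq\xi_\infty(Y^\Gamma)\leq c$. By Lemma~\ref{lem:gadget}, the exact PPT entanglement cost of $\rho$ is at most $\log(1+c)<1$. So a C-PPT-P channel maps $\Phi^{\otimes n}$ to $\rho^{\otimes n}$ for some $n$. Now use the catalyst of Duan \textit{et al.}\ \cite{DFLY} (see also \cite{Ganardi}),
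\[
\tau=\frac1n\bigoplus_{k=0}^{n-1}\Phi^{\otimes(n-1-k)}\otimes\rho^{\otimes k},
\]
where both parties hold the label $k$. If $k\geq1$, they exchange the input $\Phi$ for a copy of $\rho$ and lower the label by one. If $k=0$, they convert $\Phi^{\otimes n}$ into $\rho^{\otimes n}$, output one copy, and set the label to $n-1$. The result is $\rho\otimes\tau$.
\end{proof}

\section{Tightness at every order}
\label{sec:tight}

Let $E_C(\rho\to\omega)$ be the infimum of the rates $r\geq0$ such that, for all large $n$, a C-PPT-P channel maps $\rho^{\otimes n}\otimes\Phi^{\otimes\lceil rn\rceil}$ exactly to $\omega^{\otimes n}$. Theorem~\ref{thm:mono} gives, for all states,
\begin{equation}
E_C(\rho\to\omega)\geq\sup_{\alpha\in[1,\infty]}\left[\hE^\alpha(\omega)-\hE^\alpha(\rho)\right]. \label{eq:cost}
\end{equation}
We now construct states for which this is an equality.

Let $P(x)=\sum_{k=0}^Kw_kx^k$ have non-negative coefficients. Let $d$ be a power of two, and let $(h_{ij})$ be a symmetric $d\times d$ Hadamard matrix with entries $\pm1$. Then $U=\sum_{i,j}h_{ij}\kb{ij}{ji}$ is a Hermitian unitary, and $U^\Gamma=\sum_{i,j}h_{ij}\kb{ii}{jj}$ satisfies $\pm U^\Gamma\leq d^{3/2}\,\bP_d$. On a flag register held by Alice, $K$ pairs of qubits, and one pair of $d$-level systems, define
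\begin{equation}
Y_k=\kb kk\otimes\Phi^{\otimes k}\otimes\kb{00}{00}^{\otimes(K-k)}\otimes U/d^2,\qquad M=\frac{I}{(K+1)4^K}\otimes\bP_d .
\end{equation}
Then $\pm Y_k^\Gamma\leq\delta M$, where $\delta=(K+1)4^K/\sqrt d$. Whenever $\delta P(1)\leq1$, we obtain a state
\begin{equation}
\rho_{P,d}\equiv\rho\Big[M,\sum_kw_kY_k\Big].
\end{equation}
It is convenient to add an index $*$ of degree zero, with $w_*=1$. Then $\rho_{P,d}^\Gamma=\sum_kw_kX_k$, where $X_*=M\otimes\bP$ and $X_k=Y_k\otimes Z$ for $k\neq*$. In exponents, $*$ is read as $0$. ``Diagonal'' refers to the standard product basis.

\begin{lemma}
\label{lem:values}
For all $\alpha\in[1,\infty]$, $\ \hE^\alpha(\rho_{P,d})=E_N^\alpha(\rho_{P,d})=\log(1+P(2^\theta))$. Also, $\chi_0(\rho_{P,d})=1+P(1)$ and $\chi_p(\rho_{P,d})=1+P(2)$ for $p\geq1$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic} gives $\nu(U/d^2)=1$, so $\nu(Y_k)=\nu(\Phi)^k$. The triangle inequality and a measurement of the flag give $\nu(\sum_kw_kY_k)=\sum_kw_k\nu(Y_k)$. By Lemma~\ref{lem:gadget}, $\nu(\rho_{P,d}^\Gamma)=1+P(\nu(\Phi))$.

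We have $\xi_0(\Phi)=\xi_0^*(\Phi)=1$. For $1\leq p\leq\infty$, the bound $\Phi\leq2\bP$ gives $\xi_p(\Phi)\leq2$, and \eqref{eq:dual} gives $\xi_p^*(\Phi)\leq\xi_1^*(\Phi)\leq\Vert\Phi^\Gamma\Vert_\infty=\frac12$. By (I1) and (I3), $\hmu_\alpha(\Phi)\leq2^\theta$ and $\hmu_\alpha^*(\Phi)\leq2^{-\theta}$. All these bounds are equalities, since $\nu(\Phi)\nu^*(\Phi)\geq\Tr\Phi^2=1$.

It remains to bound $E_N^\alpha$ from above. Let $\sigma_k$ be $|X_k|$ with each of its $k$ factors $\Phi$ replaced by $\bP$. These are diagonal states with orthogonal supports, and $\mu_\alpha(X_k\Vert\sigma_k)=2^{k\theta}$. The state $\sigma\propto\sum_kw_k2^{k\theta}\sigma_k$ therefore gives $\mu_\alpha(\rho_{P,d}^\Gamma\Vert\sigma)=1+P(2^\theta)$.
\end{proof}

\begin{theorem}[Tightness]
\label{thm:tight}
Let $P$ and $Q$ be polynomials with non-negative coefficients such that $Q(x)>P(x)$ for some $x\in[1,2]$. Fix a state $\rho=\rho_{P,d}$. For every sufficiently large power of two $d'$, the state $\omega=\rho_{Q,d'}$ satisfies
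\begin{equation}
E_C(\rho\to\omega)=\max_{\alpha\in[1,\infty]}\left[\hE^\alpha(\omega)-\hE^\alpha(\rho)\right]=\max_{\alpha\in[1,\infty]}\left[E_N^\alpha(\omega)-E_N^\alpha(\rho)\right].
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:values}, both maxima equal
\[
r=\max_{\theta\in[0,1]}\log\frac{1+Q(2^\theta)}{1+P(2^\theta)}>0 .
\]
In view of \eqref{eq:cost}, we must show that $E_C(\rho\to\omega)\leq r$. Write $\omega^\Gamma=\sum_lv_lX'_l$, with primes marking objects that belong to $\omega$. For a word $\mathbf k$ of $n$ indices, let $|\mathbf k|$ be its total degree, and let a subscript $\mathbf k$ denote the product, or tensor product, along the word. Let $a_i$ and $b_j$ be the coefficients of $x^i$ in $(1+P)^n$ and of $x^j$ in $(1+Q)^n$.

\textit{Step 1: Reduction to a bound on a Choi operator.} Say that a Hermitian operator $G$ on the input and output systems \textit{has weight} $t$ if $\pm G\leq\Omega$ for some PPT operator $\Omega$ with $\Tr_{\rm out}\Omega=tI$. Weights add under sums. Suppose that $J$ is the Choi operator of a channel taking $\rho^{\otimes n}$ to $\omega^{\otimes n}$, and that $J^\Gamma$ has weight $t$. Following \cite{APE,WW20,GS}, consider
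\[
\Phi_N\otimes J+(I-\Phi_N)\otimes\Omega^\Gamma/t .
\]
This is the Choi operator of a channel taking $\Phi_N\otimes\rho^{\otimes n}$ to $\omega^{\otimes n}$. The eigenvalues of $\Phi_N^\Gamma$ are $\pm1/N$, so its partial transpose is positive semi-definite when $N\geq t+1$. The channel is then C-PPT-P. It thus suffices to find $J$ with $t\leq2^{nr+o(n)}$.

\textit{Step 2: Witnesses for the input.} Let $W_*=I\otimes2\bP$ and $W_k=2d^2X_k$ for $k\neq*$. Then $\Tr[W_kX_{k'}]=\delta_{kk'}$. Moreover, $\pm W_k\leq\Pi_k\otimes\Phi^{\otimes k}\otimes I$, where the $\Pi_k$ are mutually orthogonal diagonal projections on the registers other than the $K$ pairs of qubits. Hence $W^{(i)}=\sum_{|\mathbf k|=i}W_{\mathbf k}$ is a contraction, and
\begin{equation}
\Tr[W^{(i)}(\rho^\Gamma)^{\otimes n}]=a_i . \label{eq:ai}
\end{equation}

Let $|\mathbf l|=j$. The operators $\pm X'_{\mathbf l}$ are bounded by $\Phi^{\otimes j}$ tensored with a diagonal state. Since $\Phi\leq2\bP$, the operator $I\otimes X'_{\mathbf l}$ has weight $2^j$. We claim that
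\begin{equation}
W^{(i)}\otimes X'_{\mathbf l}\ \text{ has weight }\ 2^{(j-i)_+}. \label{eq:weight}
\end{equation}
For each $\mathbf k$ of degree $i$, tensor the bounds on $\pm W_{\mathbf k}$ and $\pm X'_{\mathbf l}$. Match $\min\{i,j\}$ input factors $\Phi$ with output factors $\Phi$, and bound each matched pair by
\[
\Phi\otimes\Phi\leq\Phi\otimes\Phi+\tfrac13(I-\Phi)\otimes(I-\Phi).
\]
The right side is PPT, because $\Phi^\Gamma$ has eigenvalues $\pm\frac12$, and its output trace is $I$. Bound unmatched input factors by $I$ and unmatched output factors by $2\bP$. This gives a PPT operator with output trace $2^{(j-i)_+}\Pi_{\mathbf k}\otimes I$. Sum over $\mathbf k$, and add a non-negative diagonal operator to bring the output trace up to $2^{(j-i)_+}I$. This proves \eqref{eq:weight}.

\textit{Step 3: Matching degrees.} For each $j$ there is $i=i(j)$ with $a_i>0$ and
\begin{equation}
b_j\,2^{(j-i)_+}/a_i\leq2^{nr+o(n)}, \label{eq:match}
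\end{equation}
uniformly in $j$. To see this, let $s$ range over distributions on $\{k:w_k>0\}$. Let $f(s)=\sum_ks_k\log(w_k/s_k)$, and let $m(s)$ be the mean degree. Then $\max_s[f(s)+\theta m(s)]=\log(1+P(2^\theta))$. The function $f(s)+\theta(m(s)-j/n)$ is concave in $s$ and affine in $\theta$. By the minimax theorem, some $s$ satisfies
\[
f(s)-(j/n-m(s))_+=\min_{\theta\in[0,1]}\left[\log(1+P(2^\theta))-\theta j/n\right].
\]
Round $s$ to a nearest type $s'$ with denominator $n$, and put $i=nm(s')$. Counting the words of type $s'$ gives $a_i\geq2^{nf(s')-O(\log n)}$. Since $f$ and $m$ are uniformly continuous,
\[
a_i2^{-(j-i)_+}\geq2^{-o(n)}\min_{\theta\in[0,1]}2^{-\theta j}(1+P(2^\theta))^n .
\]
For every $\theta\in[0,1]$ we also have $b_j\leq2^{-\theta j}(1+Q(2^\theta))^n\leq2^{nr}2^{-\theta j}(1+P(2^\theta))^n$. This proves \eqref{eq:match}.

\textit{Step 4: The channel.} Fix $\eta\in(0,\frac12)$ with $h_2(\eta)+\eta\log(1+Q(2))\leq r$, where $h_2$ is the binary entropy. Call a word $\mathbf l$ \textit{heavy} if at least $\eta n$ of its letters differ from $*$, and \textit{light} otherwise. Define $J$ by
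\[
J^\Gamma=\sum_{\mathbf l\text{ light}}v_{\mathbf l}\,I\otimes X'_{\mathbf l}+\sum_{\mathbf l\text{ heavy}}v_{\mathbf l}\,\frac{W^{(i)}}{a_i}\otimes X'_{\mathbf l},\qquad i=i(|\mathbf l|).
\]
All $X'_{\mathbf l}$ are traceless except the state $X_*'^{\otimes n}$, so the map with Choi operator $J$ preserves the trace. Since $\rho$ is real, \eqref{eq:ai} shows that the map takes $\rho^{\otimes n}$ to $\omega^{\otimes n}$. The light sum has weight $\sum_{u<\eta n}\binom nuQ(2)^u\leq2^{nr}$. There are $O(n)$ degrees $j$, so the heavy sum has weight at most $2^{nr+o(n)}$ by \eqref{eq:weight} and \eqref{eq:match}.

It remains to check that $J\geq0$. We have
\[
J=I\otimes\omega^{\otimes n}+\sum_{\mathbf l\text{ heavy}}v_{\mathbf l}\left[(W^{(i)})^\Gamma/a_i-I\right]\otimes(X'_{\mathbf l})^\Gamma .
\]
Let $D$ be the dimension of $\rho$, and let $w\leq1$ be the smallest positive $w_k$. Then $\Vert(W^{(i)})^\Gamma\Vert_\infty\leq\Vert W^{(i)}\Vert_2\leq D^{n/2}$ and $a_i\geq w^n$. So each bracket has operator norm at most $L^n$, where $L=2\sqrt D/w$. Neither $L$ nor $\eta$ depends on $d'$, and $\delta'\to0$ as $d'\to\infty$. For $l\neq*$ we have $\pm(X'_l)^\Gamma\leq\delta'X'_*$. For large $d'$ this gives $\omega\geq X'_*/2$, and $\pm(X'_{\mathbf l})^\Gamma\leq\delta'^{\,\eta n}X_*'^{\otimes n}$ for heavy $\mathbf l$. Therefore
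\[
J\geq\left[2^{-n}-\big(L\,(1+Q(1))\,\delta'^{\,\eta}\big)^n\right]I\otimes X_*'^{\otimes n}.
\]
Once $d'$ is large enough, the right side is positive semi-definite for all $n$.
\end{proof}

\begin{corollary}
For every $\alpha\in(1,\infty)$ there are states $\rho$ and $\omega$ with
\begin{equation}
E_C(\rho\to\omega)=\hE^\alpha(\omega)-\hE^\alpha(\rho)=E_N^\alpha(\omega)-E_N^\alpha(\rho)>0,
\end{equation}
such that every other order gives a strictly smaller difference, and $\chi_p(\omega)<\chi_p(\rho)$ for all $p$.
\end{corollary}

\begin{proof}
Let $x_0=2^\theta\in(1,2)$ and $P(x)=x_0^2+x^2$. For $c>1$, define $Q$ by
\[
1+Q(x)=c\,(1+P(x))-(x-x_0)^2=c+(c-1)(x_0^2+x^2)+2x_0x .
\]
Its coefficients are non-negative. The ratio $(1+Q)/(1+P)$ attains its maximum $c$ only at $x_0$. For $c$ close to $1$, the ratio is less than $1$ at $x=1$ and at $x=2$. Apply Theorem~\ref{thm:tight} and Lemma~\ref{lem:values}.
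\end{proof}

\section{Generalization to quantum channels}
\label{sec:chan}

For a channel $\mathcal M_{A\to B}$ from Alice to Bob, Ref.~\cite{WW} defines $E_N^\alpha(\mathcal M)=\sup_\psi E_N^\alpha(\mathcal M(\psi_{RA}))$, where $\psi$ is pure and Alice keeps $R$. Define $\hE^\alpha(\mathcal M)$ in the same way. The proof below combines teleportation simulation of covariant channels \cite{CDP} with post-selection \cite{CKR}, which was applied to a channel entanglement measure in \cite{TWW}. Related uses of permutation symmetry appear in \cite{KLS,Ports}.

\begin{proposition}
Let $\alpha\in[1,\infty]$. For every state $\rho$ shared as $A'A:B'$, the state $\mathcal M(\rho)$, shared as $A':BB'$, satisfies
\begin{equation}
\hE^\alpha(\mathcal M(\rho))\leq\hE^\alpha(\rho)+\hE^\alpha(\mathcal M). \label{eq:amort}
\end{equation}
Moreover, $\hE^\alpha$ is additive on channels, and $\hE^\alpha(\mathcal M)=\lim_n\frac1nE_N^\alpha(\mathcal M^{\otimes n})$.
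\end{proposition}

\begin{proof}
We first simulate $\mathcal M^{\otimes n}$. Decompose $A^{\otimes n}=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$, where the permutation operators $U_\pi$ act through inequivalent irreducible representations on the $\mathcal P_\lambda$. Let $q_\lambda$ and $p_\lambda$ be the two dimensions, and let $R\simeq A$. The number $g=\sum_\lambda q_\lambda^2$ is the dimension of the symmetric subspace of $(RA)^{\otimes n}$, which is polynomial in $n$. Let $\tau=\bigoplus_\lambda\frac{q_\lambda}{gp_\lambda}I$, and let $|\psi\rangle=\sum_i|i\rangle\otimes\tau^{1/2}|i\rangle$. This is a symmetric unit vector. Put $\omega_n=\mathcal M^{\otimes n}(\psi)$. For any operator $G$ with diagonal blocks $G_\lambda$, Schur orthogonality gives
\[
\frac1{g\,n!}\sum_\pi|\Tr[G\tau^{-1/2}U_\pi]|^2=\sum_\lambda\frac1{q_\lambda}\Vert\Tr_{\mathcal Q_\lambda}G_\lambda\Vert_2^2\leq\Vert G\Vert_2^2 .
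\]
So the bras $(g\,n!)^{-1/2}\sum_{i,j}(\tau^{-1/2}U_\pi)_{ij}\langle i|\langle j|$ form part of a measurement. Alice applies it to her half of $\omega_n$ and to an input. Outcome $\pi$ implements $(g\,n!)^{-1}\mathcal M^{\otimes n}(U_\pi\cdot U_\pi^\dag)$, and Bob undoes the permutation. Thus $\omega_n$, local operations, and classical communication simulate $\mathcal M^{\otimes n}$ exactly with probability $1/g$.

Next we bound the entanglement of $\omega_n$. Let $c=2^{\hE^\alpha(\mathcal M)}$, and put $Y_{uv}=\mathcal M(\kb uv)^\Gamma$ for unit vectors $u,v$ on $RA$. Consider the input $(|0\rangle|u\rangle+|1\rangle|v\rangle)/\sqrt2$, and apply Lemma~\ref{lem:dp}(b) to the extra qubit with $L_x=\langle x|$ and $R_x=\langle1-x|$. Since $Y_{vu}=Y_{uv}^\dag$, this gives $\hmu_\alpha(Y_{uv})\leq c$.

The identity $|\psi\rangle=g\int|u\rangle^{\otimes n}\langle u|^{\otimes n}|\psi\rangle\,du$ and Carath\'eodory's theorem give $|\psi\rangle=\sum_{i=1}^{2g+1}z_i|u_i\rangle^{\otimes n}$ with $\sum_i|z_i|\leq g$. Hence $\omega_n^\Gamma=\sum_{i,j}z_i\overline{z_j}\,Y_{u_iu_j}^{\otimes n}$. Theorem~\ref{thm:reg} supplies a PPT state for each term. By (I4), replacing each of these states by their average increases $\mu_\alpha(\cdot\Vert\cdot)$ by a factor of at most $(2g+1)^2$. The triangle inequality now gives
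\[
\hmu_\alpha(\omega_n^\Gamma)\leq\mu_\alpha(\omega_n^\Gamma)\leq n^{O(1)}c^n .
\]

Theorem~\ref{thm:mono}, applied to the simulation on $\rho^{\otimes n}\otimes\omega_n$, yields $n\hE^\alpha(\mathcal M(\rho))\leq n\hE^\alpha(\rho)+n\log c+O(\log n)$. This proves \eqref{eq:amort}. Applying \eqref{eq:amort} twice to a state held entirely by Alice gives subadditivity on channels, and product inputs give superadditivity.

Finally, if a branch of a C-PPT-P instrument maps $\omega_n$ to $\omega'/g$, data processing gives $\mu_\alpha(\omega'^\Gamma)\leq g\,\mu_\alpha(\omega_n^\Gamma)$. Every output of $\mathcal M^{\otimes n}$ is such an $\omega'$, so $E_N^\alpha(\mathcal M^{\otimes n})\leq n\log c+O(\log n)$. The bound $E_N^\alpha(\mathcal M^{\otimes n})\geq n\log c$ follows from $E_N^\alpha\geq\hE^\alpha$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

The $\alpha$-logarithmic negativity is additive, and is monotone under catalytic C-PPT-P channels, only for $\alpha=1$. Its regularization has both properties for all $\alpha$ and is given by an interpolation norm on a single copy. The regularized measures run from the logarithmic negativity to the exact PPT entanglement cost, and each intermediate one gives the exact cost of some state conversion.

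Several questions remain. Equality in \eqref{eq:cost} was proved only for the pairs in Theorem~\ref{thm:tight}, and it would be useful to know which further monotones are needed for general pairs. The formula for $\hE^\alpha$ involves polynomials of unbounded degree. We do not know whether it reduces to a finite program, as it does for $\alpha=\infty$ \cite{MSL}. Our results also do not cover catalysts that are returned approximately or with correlations, nor infinite-dimensional systems.

\end{document}
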